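# Knowledge and Ethical Dilemmas in Games with Imperfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumov and Yew axiomatized a modality for ethical dilemmas under limits on sacrifice in games with perfect information. They left open the logic of dilemmas and knowledge under imperfect information, and they conjectured that their own system is weakly complete for finite games. This paper settles both questions. As in their work, an action profile may terminate the game. The main result is a sound and strongly complete axiomatization of dilemmas with sacrifice together with distributed knowledge. Every unprovable formula fails in a game of exponential size. For finitely many agents and rational or infinite limits, validity under their semantics is EXPTIME-complete when there are at least two agents, and PSPACE-complete for formulae without the knowledge modality. If termination is forbidden and there are at least four agents, the logic of knowledge and dilemmas is undecidable.

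## Introduction

An agent can be in an ethical dilemma without knowing it. Suppose that the brakes of a self-driving car $a$ have failed. If the car turns left, it will hit Alice, and if it turns right, it will hit Bob. A self-driving truck $b$ can stay where it is or block the car and save both pedestrians. Table 1 shows this game, with $\varphi_A$ and $\varphi_B$ standing for the deaths of Alice and Bob.

| $a\backslash b$ | stay | block |
|---|---|---|
| left | $\varphi_A\wedge\neg\varphi_B$ | $\neg\varphi_A\wedge\neg\varphi_B$ |
| right | $\neg\varphi_A\wedge\varphi_B$ | $\neg\varphi_A\wedge\neg\varphi_B$ |

*Table 1: The car and the truck.*

There are two possible states, and only the truck can tell them apart. In state $w$ it carries a passenger, and blocking has cost 1. In state $w'$ it is empty, and blocking is free. Let function $s$ set the truck's limit on sacrifice to 0 and put no limit on the car.

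In state $w$ blocking is ruled out, so each action of the car forces the death of a specific pedestrian. In the notation of Naumov and Yew (2021), the car faces the dilemma $[a:\varphi_A,\varphi_B]_s$. In state $w'$ the truck might block, and there is no such dilemma. Writing $\mathsf K$ for knowledge, we find that state $w$ satisfies
$$[a:\varphi_A,\varphi_B]_s\wedge\neg\mathsf K_a[a:\varphi_A,\varphi_B]_s .$$
The car and the truck together do have distributed knowledge of the dilemma.

The main theorem of Naumov and Yew is a strongly complete axiomatization of the dilemma modality in games with *perfect* information. They also define the modality for imperfect information, as we have just used it, but leave the logic of knowledge and dilemmas as an open problem. Their system does not carry over: one of its four axioms becomes unsound. The example shows that the obvious introspection axiom is unsound as well.

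We solve this problem and obtain the following results. The first three concern the games of Naumov and Yew, in which an action profile need not have an outcome.

1. Two interaction axioms give a strongly complete logic of dilemmas and distributed knowledge, for any set of agents and arbitrary limits on sacrifice (Theorem 2).
2. An unprovable formula with $n$ subformulae fails in a game with $2^{O(n^3)}$ states and actions (Theorem 3). Under the semantics of Naumov and Yew, for a finite set of at least two agents and rational or infinite limits, validity is EXPTIME-complete (Theorem 4).
3. Without the knowledge modality, the logics of perfect and imperfect information differ by exactly one axiom. Both are weakly complete for finite games, which confirms the conjecture of Naumov and Yew. For finitely many agents and rational or infinite limits, both are PSPACE-complete (Theorem 5).
4. If every action profile must have an outcome and there are at least four agents, then the logic of knowledge and dilemmas is undecidable and lacks the finite model property, even without limits on sacrifice (Theorem 6).

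## Overview

The next three sections define the games, the language, and its semantics. After discussing related work, we state the axioms and prove soundness and completeness. The same construction then gives finite games and a decision procedure. The last two technical sections treat the language without knowledge and the games without termination.

## Strategic Game with Imperfect Information

Fix a nonempty, possibly infinite, set of agents $\mathcal A$ and a countably infinite set of propositional variables. A *coalition* is a nonempty subset of $\mathcal A$. The following class of games is due to Naumov and Yew (2021).

**Definition 1.** A *game* $(W,\{\sim_a\}_{a\in\mathcal A},\Delta,|\cdot|,M,\pi)$ consists of

1. a set of states $W$ with an equivalence relation $\sim_a$ for each agent $a$;
2. a set of actions $\Delta$;
3. a cost $|d|^a_w\in[0,+\infty]$ of each action $d$ to each agent $a$ in each state $w$, such that every agent has an action of cost 0 in every state, and $|d|^a_w=|d|^a_{w'}$ whenever $w\sim_a w'$;
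4. a set of *transitions* $M\subseteq W\times\Delta^{\mathcal A}\times W$;
5. a set $\pi(p)\subseteq W$ for each propositional variable $p$.

A game is *finite* if $W$ and $\Delta$ are finite, and it has *perfect information* if each $\sim_a$ is equality. It is *deterministic* if for each state $w$ and action profile $\delta\in\Delta^{\mathcal A}$ there is at most one transition $(w,\delta,u)$. It is *total* if there is always at least one.

For any $C\subseteq\mathcal A$, we write $w\sim_C w'$ if $w\sim_a w'$ for all $a\in C$. This holds vacuously when $C$ is empty. A *strategy* of a coalition $C$ is a function $t\in\Delta^C$.

## Syntax

A *sacrifice function* is a map $s:\mathcal A\to[0,+\infty]$. Such functions are ordered pointwise. The language $\Phi$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K_C\varphi\mid[\![C:X]\!]_s ,$$
where $C$ is a coalition, $s$ is a sacrifice function, and $X$ is a nonempty finite set of formulae, called *alternatives*. The alternatives count as subformulae of $[\![C:X]\!]_s$. We drop braces around explicitly listed sets, and we drop the subscript $s$ when all its values are $+\infty$. The fragment of $\Phi$ without $\mathsf K$ is denoted by $\Phi_0$.

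Formula $\mathsf K_C\varphi$ expresses distributed knowledge. Formula $[\![C:X]\!]_s$ is the *weak dilemma* of Naumov and Yew. Their dilemma modality also requires $X$ to be minimal:
$$[C:X]_s\;:=\;[\![C:X]\!]_s\wedge\bigwedge_Y\neg[\![C:Y]\!]_s ,$$
where $Y$ ranges over the nonempty sets obtained by deleting one element of $X$.

Conversely, $[\![C:X]\!]_s$ is equivalent to the disjunction of $[C:Z]_s$ over all nonempty $Z\subseteq X$. So the choice of primitive does not affect expressive power. Expanding $[C:X]_s$ adds only $O(|X|)$ distinct subformulae, so our upper bounds also cover formulae written with single brackets.

## Semantics

Suppose that a coalition in state $w$ considers state $w'$ possible. The costs of a transition from $w'$ could be measured in $w$ or in $w'$. To cover both readings at once, we fix a set $\mathcal O\subseteq\mathcal A$ of agents whose costs are measured in the actual state $w$. **The semantics of Naumov and Yew (2021, Definition 6) is the case $\mathcal O=\mathcal A$.** Unless stated otherwise, our results hold for every $\mathcal O$.

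**Definition 2.** A transition $(w',\delta,u)$ is *$s$-acceptable at $w$* if $|\delta(a)|^a_w\le s(a)$ for all $a\in\mathcal O$ and $|\delta(a)|^a_{w'}\le s(a)$ for all $a\notin\mathcal O$.

For $t\in\Delta^C$, let $\mathrm{Tr}(w,t,s)$ be the set of transitions $(w',\delta,u)$ that are $s$-acceptable at $w$ and such that $w\sim_C w'$ and $\delta$ extends $t$.

**Definition 3.** The relation $w\Vdash\varphi$ has the usual clauses for $\neg$ and $\to$, and

1. $w\Vdash p$ if $w\in\pi(p)$;
2. $w\Vdash\mathsf K_C\varphi$ if $w'\Vdash\varphi$ for all $w'\sim_C w$;
3. $w\Vdash[\![C:X]\!]_s$ if each strategy $t\in\Delta^C$ *forces* some $\varphi\in X$, meaning that $u\Vdash\varphi$ for all $(w',\delta,u)\in\mathrm{Tr}(w,t,s)$.

In games with perfect information, the choice of $\mathcal O$ makes no difference. In general, a special role is played by the set
$$F(s)=\{a\in\mathcal O\mid s(a)<+\infty\}.$$

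**Lemma 1.** *If $v\sim_{F(s)}w$, then the same transitions are $s$-acceptable at $v$ and at $w$.*

*Proof.* The condition on an agent outside $\mathcal O$ does not mention the state of evaluation. The condition on an agent in $\mathcal O\setminus F(s)$ always holds. An agent in $F(s)$ has the same costs in $v$ and $w$ by Definition 1. ⊠

## Literature Review

The closest work is that of Naumov and Yew (2021). Our Combination and Monotonicity axioms and our two rules for dilemmas are theirs, restated for weak dilemmas.

The weak dilemma is related to the modalities of inquisitive logic. Ciardelli (2014) axiomatizes a modality saying that each set in a family settles a question. His inquisitive action logic (Ciardelli 2026) applies this idea to the outcome sets of actions, and it is complete and has the finite model property. It concerns individual agents in games with perfect information, without costs or termination. Socially friendly coalition logic (Goranko and Enqvist 2018) also describes the outcomes that an action leaves open. Chen, Ju, and Ågotnes (2026) prove representation theorems for families of such outcome sets. We know of no earlier axiomatization of dilemmas under imperfect information.

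The axioms of distributed knowledge are standard (Fagin et al. 1995). Naumov and Tao combine them with know-how (2018) and with blameworthiness (2020). Our Dilemma Introspection axiom is a restricted analogue of their introspection principle for know-how.

Several of our tools have precedents. Selecting one alternative from each dilemma, as in Lemma 2, corresponds to taking resolutions in inquisitive logic. The shares in Definition 7 are additive secret sharing, used in the spirit of the copying method in modal logic (Vakarelov 1991). The exponential-time algorithm is the elimination method of Pratt (1979). The tiling argument is inspired by undecidability proofs for first-order temporal logic (Hodkinson, Wolter, and Zakharyaschev 2000).

The difficulty specific to our setting is that a transition can start in one state, have its costs measured in a second, and matter to a dilemma in a third. The Known Necessity axiom and the tags in Definition 7 are introduced to handle this.

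## Axioms

Let $X\otimes Y=\{\varphi\wedge\psi\mid\varphi\in X,\psi\in Y\}$. The axioms are all propositional tautologies and the following schemes.

1. Truth: $\mathsf K_C\varphi\to\varphi$.
2. Negative Introspection: $\neg\mathsf K_C\varphi\to\mathsf K_C\neg\mathsf K_C\varphi$.
3. Distributivity: $\mathsf K_C(\varphi\to\psi)\to(\mathsf K_C\varphi\to\mathsf K_C\psi)$.
4. Pooling: $\mathsf K_C\varphi\to\mathsf K_D\varphi$, where $C\subseteq D$.
5. Combination: $[\![C:X]\!]_s\to([\![C:Y]\!]_s\to[\![C:X\otimes Y]\!]_s)$.
6. Monotonicity: $[\![C:X]\!]_r\to[\![D:X]\!]_s$, where $C\subseteq D$ and $s\le r$.
7. Dilemma Introspection: $[\![C:X]\!]_s\to\mathsf K_{C\cup F(s)}[\![C:X]\!]_s$.
8. Known Necessity: $\mathsf K_C[\![\mathcal A:\varphi]\!]_s\to[\![C:\varphi]\!]_s$, where $F(s)\subseteq C$.

The rules are Modus Ponens, two forms of Necessitation, and Substitution:
$$\frac{\varphi,\quad\varphi\to\psi}{\psi}\qquad\frac{\varphi}{\mathsf K_C\varphi}\qquad\frac{\varphi}{[\![C:\varphi]\!]_s}\qquad\frac{\{\varphi\to g(\varphi)\mid\varphi\in X\}}{[\![C:X]\!]_s\to[\![C:Y]\!]_s},$$
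where $g$ is any function from $X$ to $Y$. Notation $\Gamma\vdash\varphi$ means that $\varphi$ follows from $\Gamma$ and the theorems of the system by Modus Ponens alone.

Axioms 7 and 8 connect the two modalities. The first says that a dilemma is known to the coalition facing it together with the agents in $F(s)$. The introductory example shows that $F(s)$ cannot be omitted. The second replaces the No Alternatives axiom of Naumov and Yew,
$$[\![D:\varphi]\!]_s\to[\![C:\varphi]\!]_s. \tag{NA}$$

To see that a replacement is needed, let $\mathcal O=\mathcal A=\{a,b\}$, $W=\Delta=\{1,2\}$, and $\pi(p)=\{1\}$. Only $b$ distinguishes the two states, and all actions of $a$ are free. In state $i$, action $i$ of agent $b$ is free and leads to state 1. Her other action costs 1 and leads to state 2. If $s(b)=0$, then $[\![\mathcal A:p]\!]_s$ holds in both states and $[\![a:p]\!]_s$ in neither. Thus (NA) is unsound, and so is axiom 8 without its side condition.

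**Theorem 1 (strong soundness).** *If $\Gamma\vdash\varphi$, then $\varphi$ holds in every state of every game in which all formulae of $\Gamma$ hold.*

*Proof.* The cases of axioms 1–4 are standard, and the rules preserve validity directly by Definition 3. Combination is valid because a strategy that forces two formulae forces their conjunction. Monotonicity follows from the inclusion $\mathrm{Tr}(w,t,s)\subseteq\mathrm{Tr}(w,t|_C,r)$ for $t\in\Delta^D$.

If $v\sim_{C\cup F(s)}w$, then Lemma 1 gives $\mathrm{Tr}(v,t,s)=\mathrm{Tr}(w,t,s)$ for all $t\in\Delta^C$. This proves Dilemma Introspection.

Finally, let $w\Vdash\mathsf K_C[\![\mathcal A:\varphi]\!]_s$ with $F(s)\subseteq C$. Take $t\in\Delta^C$ and $(w',\delta,u)\in\mathrm{Tr}(w,t,s)$. Since $w\sim_Cw'$, we have $w'\Vdash[\![\mathcal A:\varphi]\!]_s$, and Lemma 1 gives $(w',\delta,u)\in\mathrm{Tr}(w',\delta,s)$. Hence $u\Vdash\varphi$. ⊠

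The main result is proved in the next section.

**Theorem 2 (strong completeness).** *If $\Gamma\nvdash\varphi$, then some state of a deterministic game satisfies all formulae of $\Gamma$ and does not satisfy $\varphi$.*

## Completeness

We first describe, in terms of sets of formulae, the witnesses that a game must contain. We then show that maximal consistent sets supply these witnesses, and that any such supply can be turned into a game.

### Saturated Sets of Types

Let $\Sigma\subseteq\Phi$ be closed under subformulae. Both $\Sigma=\Phi$ and finite sets $\Sigma$ will be needed.

**Definition 4.** A set $\tau\subseteq\Sigma$ is a *$\Sigma$-type* if

1. for $\neg\varphi\in\Sigma$, we have $\neg\varphi\in\tau$ iff $\varphi\notin\tau$;
2. for $\varphi\to\psi\in\Sigma$, we have $\varphi\to\psi\in\tau$ iff $\varphi\notin\tau$ or $\psi\in\tau$;
3. $\mathsf K_C\varphi\in\tau$ implies $\varphi\in\tau$.

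The *owner* of $\mathsf K_D\varphi$ is $D$, and the *owner* of $[\![D:Y]\!]_r$ is $D\cup F(r)$. We write $\tau\equiv_C\sigma$ if $\tau$ and $\sigma$ agree on all formulae of these two forms whose owner is a subset of $C$. This is an equivalence relation, and it implies $\tau\equiv_D\sigma$ for all $D\subseteq C$.

A weak dilemma fails when a single strategy leaves open a counterexample to each alternative. The next definition describes these counterexamples.

**Definition 5.** An *escape* from $[\![C:X]\!]_s$ at $\tau$ is a family $\{\rho_\varphi\}_{\varphi\in X}$ of sets of formulae such that

- (E1) $\varphi\notin\rho_\varphi$ for each $\varphi\in X$;
- (E2) if $[\![D:Y]\!]_r\in\tau$, $D\subseteq C$, and $s\le r$, then some $\psi\in Y$ belongs to all sets $\rho_\varphi$.

**Definition 6.** A set $T$ of $\Sigma$-types is *saturated* if each $\tau\in T$ meets two conditions.

1. For each $\mathsf K_C\varphi\in\Sigma\setminus\tau$, there is $\sigma\in T$ with $\sigma\equiv_C\tau$ and $\varphi\notin\sigma$.
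2. For each $[\![C:X]\!]_s\in\Sigma\setminus\tau$, there are types $\rho_\varphi,\sigma_\varphi\in T$, indexed by $\varphi\in X$, such that $\{\rho_\varphi\}_{\varphi\in X}$ is an escape from this formula at $\tau$ and, for each $\varphi\in X$, we have $\sigma_\varphi\equiv_C\tau$ and
   - (E3) if $[\![D:Y]\!]_r\in\sigma_\varphi$, $F(r)\subseteq C$, and $s\le r$, then $Y\cap\rho_\varphi\neq\varnothing$.

In the game, alternative $\varphi$ will be refuted by a transition from a state of type $\sigma_\varphi$ to a state of type $\rho_\varphi$.

**Lemma 2.** *If $\tau$ is a maximal consistent set and $[\![C:X]\!]_s\notin\tau$, then there is an escape from $[\![C:X]\!]_s$ at $\tau$ that consists of maximal consistent sets.*

*Proof.* Let $\mathcal Y=\{Y\mid[\![C:Y]\!]_s\in\tau\}$. It contains $\{\top\}$ by Necessitation. The product $\prod_{Y\in\mathcal Y}Y$ of finite discrete spaces is compact. For each nonempty finite $\mathcal Z\subseteq\mathcal Y$, let $P_{\mathcal Z}$ be the set of all functions $f$ in this product such that
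$$\nvdash\Big(\bigwedge_{Y\in\mathcal Z}f(Y)\Big)\to\varphi\qquad\text{for every }\varphi\in X.$$
These sets are closed, and $P_{\mathcal Z\cup\mathcal Z'}\subseteq P_{\mathcal Z}\cap P_{\mathcal Z'}$.

They are also nonempty. Indeed, let $\mathcal Z=\{Y_1,\dots,Y_k\}$. By Combination, $[\![C:Y_1\otimes\dots\otimes Y_k]\!]_s\in\tau$. If $P_{\mathcal Z}$ were empty, each alternative of this formula would provably imply a member of $X$. Substitution would then give $[\![C:X]\!]_s\in\tau$.

By compactness, some $f$ lies in all sets $P_{\mathcal Z}$. For each $\varphi\in X$, the set $\{f(Y)\mid Y\in\mathcal Y\}\cup\{\neg\varphi\}$ is therefore consistent. Extend it to a maximal consistent set $\rho_\varphi$. Then (E1) holds. Under the assumptions of (E2), Monotonicity gives $Y\in\mathcal Y$, so we can take $\psi=f(Y)$. ⊠

**Lemma 3.** *If $\tau$ and $\sigma$ are maximal consistent sets and $\{\chi\mid\mathsf K_C\chi\in\tau\}\subseteq\sigma$, then $\tau\equiv_C\sigma$.*

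*Proof.* Let $\mu$ have owner $E\subseteq C$. Then $\vdash\mu\to\mathsf K_E\mu$, either by Dilemma Introspection or by positive introspection, which follows from axioms 1–3. With Truth, this makes $\mu$ provably equivalent to $\mathsf K_E\mu$. Negative Introspection now gives $\vdash\neg\mu\to\mathsf K_E\neg\mu$. By Pooling, both implications hold with $\mathsf K_C$ in place of $\mathsf K_E$. So whichever of $\mu$ and $\neg\mu$ belongs to $\tau$ also belongs to $\sigma$. ⊠

**Lemma 4.** *The set $T_\Sigma=\{\tau\cap\Sigma\mid\tau\text{ is maximal consistent}\}$ is a saturated set of $\Sigma$-types.*

*Proof.* Intersecting with $\Sigma$ turns $\Phi$-types into $\Sigma$-types and preserves the conditions of Definitions 5 and 6. So we may assume that $\Sigma=\Phi$. Maximal consistent sets are types by the Truth axiom. Fix such a set $\tau$.

If $\mathsf K_C\varphi\notin\tau$, then $\{\chi\mid\mathsf K_C\chi\in\tau\}\cup\{\neg\varphi\}$ is consistent by Necessitation and Distributivity. By Lemma 3, any maximal consistent extension of this set meets condition 1.

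Now let $[\![C:X]\!]_s\notin\tau$. Take an escape from Lemma 2 and fix $\varphi\in X$. Define
$$s^*(a)=\begin{cases}+\infty,&\text{if }a\in\mathcal O\setminus C,\\ s(a),&\text{otherwise.}\end{cases}$$
This is the least sacrifice function $r$ such that $s\le r$ and $F(r)\subseteq C$. We claim that the following set is consistent:
$$\{\chi\mid\mathsf K_C\chi\in\tau\}\cup\{\neg[\![\mathcal A:\psi]\!]_{s^*}\mid\psi\notin\rho_\varphi\}.\tag{1}$$
Suppose not. Then there are $\mathsf K_C\chi_1,\dots,\mathsf K_C\chi_m\in\tau$ and $\psi_1,\dots,\psi_k\notin\rho_\varphi$ with
$$\vdash\bigwedge_i\chi_i\to\bigvee_j[\![\mathcal A:\psi_j]\!]_{s^*}.$$
Put $\psi=\bigvee_j\psi_j$, so that $\psi\notin\rho_\varphi$. By Substitution, $\vdash\bigwedge_i\chi_i\to[\![\mathcal A:\psi]\!]_{s^*}$. Necessitation and Distributivity give $\mathsf K_C[\![\mathcal A:\psi]\!]_{s^*}\in\tau$. Hence $[\![C:\psi]\!]_{s^*}\in\tau$ by Known Necessity, and $\psi\in\rho_\varphi$ by (E2). This contradiction proves the claim.

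Let $\sigma_\varphi$ be a maximal consistent extension of set (1). By Lemma 3, $\sigma_\varphi\equiv_C\tau$. Under the assumptions of (E3) we have $s^*\le r$, so Monotonicity and Substitution give $[\![\mathcal A:\bigvee Y]\!]_{s^*}\in\sigma_\varphi$. Since $\sigma_\varphi$ includes (1), it follows that $\bigvee Y\in\rho_\varphi$. Thus $Y\cap\rho_\varphi\ne\varnothing$. ⊠

### The Game of a Saturated Set

Let $T$ be any nonempty saturated set of $\Sigma$-types. We fix the following data.

- The family $\mathcal C$ consists of the coalition $C$ for each $\mathsf K_C\varphi\in\Sigma$, and the coalitions $C$ and $C\cup F(s)$ for each $[\![C:X]\!]_s\in\Sigma$.
- For each $D\in\mathcal C$, the nonempty set $B_D\subseteq D$ meets $D\setminus C$ for every $C\in\mathcal C$ with $D\not\subseteq C$. If $\mathcal C$ is finite, we choose it with $|B_D|\le|\mathcal C|$.
- The abelian group $H$ has at least $|T|$ elements. If $T$ is finite, it is cyclic of order $|T|$.
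- For each $D\in\mathcal C$, the function $h_D:T\to H$ satisfies $h_D(\tau)=h_D(\sigma)$ iff $\tau\equiv_D\sigma$.
- The set $L$ is $\{0,\dots,|\Sigma|\}$ if $\Sigma$ is finite, and $\mathbb N$ otherwise.

**Definition 7.** A *state* is a triple $w=(\tau,x,y)$, where $\tau\in T$, $y:\mathcal C\to L$, and $x$ assigns to each $D\in\mathcal C$ a function $x_D:B_D\to H$ with finitely many nonzero values such that
$$\sum_{a\in B_D}x_D(a)=h_D(\tau).\tag{2}$$
Put $(\tau,x,y)\sim_a(\tau',x',y')$ if, for all $D\in\mathcal C$,

1. $x_D(a)=x'_D(a)$ whenever $a\in B_D$, and
2. $y(D)=y'(D)$ whenever $a\notin D$.

We denote the type of state $w$ by $\tau_w$, and put $\pi(p)=\{w\mid p\in\tau_w\}$.

We call $x_D(a)$ a *share* and $y(D)$ the *$D$-tag* of the state. Shares let the members of $D$ jointly recover the $\equiv_D$-class of the type. The $D$-tag is visible to the agents outside $D$. Each $\sim_a$ is an equivalence relation. Since the sets $B_D$ are nonempty, every member of $T$ is the type of some state.

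**Lemma 5.** *If $D\in\mathcal C$ and $v\sim_Dw$, then $\tau_v\equiv_D\tau_w$.*

*Proof.* The two states have the same function $x_D$. By (2), $h_D(\tau_v)=h_D(\tau_w)$. ⊠

**Lemma 6.** *Let $w$ be a state, $C\in\mathcal C$, $l\in L$, and $\sigma\in T$ with $\sigma\equiv_C\tau_w$. Then there is a state $w'\sim_Cw$ with type $\sigma$ and $C$-tag $l$.*

*Proof.* In $w$, change the type to $\sigma$ and the $C$-tag to $l$. Equation (2) still holds for each $D\subseteq C$, because $\sigma\equiv_D\tau_w$. For each $D\not\subseteq C$, restore it by adding $h_D(\sigma)-h_D(\tau_w)$ to the share of one agent in $B_D\setminus C$. No member of $C$ sees any of these changes. ⊠

A *defect* is a pair $e=(w,[\![C:X]\!]_s)$, where $w$ is a state and $[\![C:X]\!]_s\in\Sigma\setminus\tau_w$. For each defect, take the types $\rho_\varphi,\sigma_\varphi$ from Definition 6. For each $\varphi\in X$, choose

- a state $u_{e,\varphi}$ of type $\rho_\varphi$;
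- a state $w_{e,\varphi}\sim_Cw$ of type $\sigma_\varphi$.

By Lemma 6 and the inequality $|L|>|X|$, we can arrange that *the $C$-tags of the states $w_{e,\varphi}$ differ from one another and from the $C$-tag of $w$*.

**Definition 8.** The actions are the following distinct objects: a symbol $0$, each defect $e=(w,[\![C:X]\!]_s)$, and each pair $(e,\varphi)$ with $\varphi\in X$. Action $0$ is always free. The other costs are
$$|e|^a_v=|(e,\varphi)|^a_v=\begin{cases}+\infty,&\text{if }a\in\mathcal O\text{ and }v\not\sim_aw,\\ s(a),&\text{otherwise.}\end{cases}$$
The transitions are the triples $m_{e,\varphi}=(w_{e,\varphi},\delta_{e,\varphi},u_{e,\varphi})$, where
$$\delta_{e,\varphi}(a)=\begin{cases}e,&\text{if }a\in C,\\ (e,\varphi),&\text{otherwise.}\end{cases}$$

A cost to agent $a$ depends only on the $\sim_a$-class of the state, so this is a game. It is deterministic, because the profile of a transition determines $e$, and its initial state then determines $\varphi$.

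**Lemma 7.** *For a defect $e=(w,[\![C:X]\!]_s)$, transition $m_{e,\varphi}$ is $r$-acceptable at $v$ iff $s\le r$ and $v\sim_{F(r)}w$.*

*Proof.* For $a\notin\mathcal O$, the condition in Definition 2 reads $s(a)\le r(a)$. For $a\in\mathcal O\setminus F(r)$, both that condition and $s(a)\le r(a)$ hold trivially. For $a\in F(r)$, the value $r(a)$ is finite, so the condition holds iff $v\sim_aw$ and $s(a)\le r(a)$. ⊠

**Lemma 8.** *For every state $v$ and formula $\chi\in\Sigma$, we have $v\Vdash\chi$ iff $\chi\in\tau_v$.*

*Proof.* We use induction on $\chi$. Variables and Boolean connectives are covered by Definitions 4 and 7.

*Knowledge.* Let $\mathsf K_C\varphi\in\tau_v$ and $v'\sim_Cv$. By Lemma 5, $\mathsf K_C\varphi\in\tau_{v'}$. Thus $\varphi\in\tau_{v'}$, and $v'\Vdash\varphi$ by induction. If instead $\mathsf K_C\varphi\notin\tau_v$, then Definition 6 and Lemma 6 give a state $v'\sim_Cv$ with $\varphi\notin\tau_{v'}$. By induction, $v'\nVdash\varphi$.

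*A dilemma outside the type.* Let $[\![C:X]\!]_s\notin\tau_v$. Consider the defect $e=(v,[\![C:X]\!]_s)$ and the strategy $t$ under which every member of $C$ plays $e$. For each $\varphi\in X$, Lemma 7 gives $m_{e,\varphi}\in\mathrm{Tr}(v,t,s)$. By (E1) and induction, $u_{e,\varphi}\nVdash\varphi$. So $t$ forces no member of $X$.

*A dilemma in the type.* Let $\mu=[\![D:Y]\!]_r\in\tau_v$ and $t\in\Delta^D$. By induction, it suffices to find $\psi\in Y$ that belongs to the type of the final state of every transition in $\mathrm{Tr}(v,t,r)$.

If this set is empty, any $\psi$ will do. Otherwise, let it contain $m_{e,\varphi}$, where $e=(w,[\![C:X]\!]_s)$. Since $D$ is nonempty, $t$ determines $e$, so all transitions in $\mathrm{Tr}(v,t,r)$ come from this defect. By Definition 2, Lemma 7, and the choice of $w_{e,\varphi}$,
$$s\le r,\qquad v\sim_Dw_{e,\varphi},\qquad w_{e,\varphi}\sim_Cw,\qquad v\sim_{F(r)}w.\tag{3}$$

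*Case 1: $D\subseteq C$.* Statement (3) gives $v\sim_{D\cup F(r)}w$. The coalition $D\cup F(r)$ belongs to $\mathcal C$ and owns $\mu$, so $\mu\in\tau_w$ by Lemma 5. By (E2), some $\psi\in Y$ belongs to all types of the escape chosen for $e$, as required.

*Case 2: $D\not\subseteq C$.* Take $a\in D\setminus C$. Then $t(a)=(e,\varphi)$, so $m_{e,\varphi}$ is the only transition in $\mathrm{Tr}(v,t,r)$.

Since $v\sim_aw_{e,\varphi}$ and $a\notin C$, states $v$ and $w_{e,\varphi}$ have the same $C$-tag. Therefore $v$ and $w$ have different $C$-tags, and every agent outside $C$ distinguishes them. As $v\sim_{F(r)}w$, we conclude that $F(r)\subseteq C$.

Now (3) gives $v\sim_{D\cup F(r)}w_{e,\varphi}$. By Lemma 5, $\mu\in\sigma_\varphi$. By (E3), some $\psi\in Y$ belongs to $\rho_\varphi$, as required. ⊠

*Proof of Theorem 2.* Extend $\Gamma\cup\{\neg\varphi\}$ to a maximal consistent set $\tau$. By Lemma 4, the construction applies to $\Sigma=\Phi$ and $T=T_\Phi$. By Lemma 8, any state of type $\tau$ satisfies $\Gamma$ and refutes $\varphi$. ⊠

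## Finite Games and Complexity

**Theorem 3 (completeness for finite games).** *If $\nvdash\varphi$ and $\varphi$ has $n$ distinct subformulae, then $\varphi$ fails in a deterministic game with $2^{O(n^3)}$ states and actions. The bound does not depend on $\mathcal A$.*

*Proof.* Let $\Sigma$ be the set of subformulae of $\varphi$. Some type in $T_\Sigma$ omits $\varphi$, so by Lemmas 4 and 8 the game of $T_\Sigma$ refutes $\varphi$. Here $|H|=|T_\Sigma|\le2^n$ and $|B_D|\le|\mathcal C|\le2n$. Hence
$$|W|\le2^n\cdot(2^n)^{4n^2}\cdot(n+1)^{2n},\qquad|\Delta|\le1+n(n+1)|W|.\qquad\boxtimes$$

In all decision problems below, $\mathcal A$ is finite and the values of sacrifice functions are rational numbers written in binary or $+\infty$.

For the lower bound we use the following result. It is EXPTIME-complete to decide whether a formula of basic modal logic is *globally satisfiable*, that is, true at all worlds of some nonempty Kripke model (Chen and Lin 1994).

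**Theorem 4 (complexity).** *For finite $\mathcal A$ and rational or infinite limits, validity in language $\Phi$ is in EXPTIME. It is EXPTIME-complete if $|\mathcal A|\ge2$ and $\mathcal O\ne\varnothing$.*

*Proof. Upper bound.* Let $\Sigma$ be the set of the $n$ subformulae of $\varphi$. Start with all $\Sigma$-types. Repeatedly delete a type that violates Definition 6 with respect to the remaining set. There are at most $2^n$ deletions, and each test searches through at most $2^{2n^2}$ families of types. So the procedure takes exponential time.

The resulting set is saturated, and it includes every saturated set, in particular $T_\Sigma$. If one of its types omits $\varphi$, then $\varphi$ is invalid by Lemma 8. Otherwise, $\varphi$ belongs to every maximal consistent set, so it is provable and therefore valid.

*Lower bound.* Choose $b\in\mathcal O$ and $a\ne b$. Let $z(b)=0$, and let $z$ be $+\infty$ on all other agents. Given a basic modal formula $\eta$, take a fresh variable $q_\chi$ for each subformula $\Box\chi$. Let the translation $*$ fix variables, commute with Boolean connectives, and satisfy $(\Box\chi)^*=[\![a:q_\chi]\!]_z$. We show that $\eta$ is globally satisfiable iff the following formula is satisfiable:
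$$\mathsf K_a\Big(\eta^*\wedge\bigwedge_{\Box\chi}\big((\chi^*\to[\![\mathcal A:q_\chi]\!])\wedge(\neg\chi^*\to[\![\mathcal A:\neg q_\chi]\!])\big)\Big).\tag{4}$$

Suppose that (4) holds in a state $w$, and let $V$ be the $\sim_a$-class of $w$. For $v,v'\in V$, put $vRv'$ if there is a transition $(v',\delta,u)$ with $|\delta(b)|^b_v=0$. For any transition $(v',\delta,u)$ with $v'\in V$, formula (4) ensures that $u\Vdash q_\chi$ iff $v'\Vdash\chi^*$. Hence $v\Vdash(\Box\chi)^*$ iff all $R$-successors of $v$ satisfy $\chi^*$. By induction, each subformula of $\eta$ holds at a world of $(V,R,\pi)$ iff its translation holds there in the game. Thus $\eta$ is true throughout $V$.

Conversely, let $\eta$ be true throughout a Kripke model $(V,R,\pi)$. Define a game with states $V$, and with the elements of $V$ and a new symbol $0$ as actions. Agent $a$ distinguishes no states, and all other agents distinguish all states. Action $v'\in V$ costs agent $b$ one unit in state $v$ unless $vRv'$. All other costs are 0. The transitions are the triples $(v,\delta,v)$ with $\delta(b)=v$.

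Make $q_\chi$ true exactly where $\chi$ holds in the Kripke model. Then $v\Vdash[\![a:q_\chi]\!]_z$ iff $\Box\chi$ holds at $v$. So each subformula of $\eta$ agrees with its translation. Since $\sim_{\mathcal A}$ is equality and all transitions are loops, (4) holds in every state.

Formula (4) is computable in polynomial time, and EXPTIME is closed under complement. ⊠

## Dilemmas without the Knowledge Modality

We now return to the language $\Phi_0$ of Naumov and Yew. Let $\mathsf D$ be the system in this language with the tautologies, Combination, Monotonicity, and the three rules that do not mention $\mathsf K$. Let $\mathsf D^+$ be $\mathsf D$ together with (NA).

Strong completeness of $\mathsf D^+$ is the theorem of Naumov and Yew, restated for weak dilemmas. It is included below because it comes out of the same argument as the other claims.

**Theorem 5.** *System $\mathsf D$ is sound and strongly complete for all games, and $\mathsf D^+$ is sound and strongly complete for games with perfect information. In each case,*

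1. *an unprovable formula with $n$ distinct subformulae fails in a game of the corresponding class with $2^{O(n)}$ states and actions;*
2. *for finite $\mathcal A$ and rational or infinite limits, validity is PSPACE-complete.*

Call an escape $\{\rho_\varphi\}_{\varphi\in X}$ from $[\![C:X]\!]_s$ at $\tau$ *perfect* if $Y\cap\rho_\varphi\neq\varnothing$ whenever $\varphi\in X$, $[\![D:Y]\!]_r\in\tau$, and $s\le r$. For a subformula-closed set $\Sigma\subseteq\Phi_0$, let $\Sigma^-$ consist of all subformulae of the alternatives of the weak dilemmas in $\Sigma$. Note that $\Phi_0^-=\Phi_0$.

**Lemma 9.** *Let $S$ be a set of pairs $(\Sigma,\tau)$, where $\Sigma\subseteq\Phi_0$ is closed under subformulae and $\tau$ is a $\Sigma$-type. Suppose that, for each $(\Sigma,\tau)\in S$, each weak dilemma in $\Sigma\setminus\tau$ has an escape $\{\rho_\varphi\}$ at $\tau$ with all pairs $(\Sigma^-,\rho_\varphi)$ in $S$.*

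*Then there is a game, whose states include $S$, in which $(\Sigma,\tau)\Vdash\chi$ iff $\chi\in\tau$, for all $(\Sigma,\tau)\in S$ and $\chi\in\Sigma$. If the escapes are perfect, the game can be chosen with perfect information.*

*Proof.* A defect is now a pair $e=(w,[\![C:X]\!]_s)$ with $w=(\Sigma,\tau)\in S$ and $[\![C:X]\!]_s\in\Sigma\setminus\tau$. Fix an escape for each defect. Define the actions and the profiles $\delta_{e,\varphi}$ as in Definition 8, but let $e$ and $(e,\varphi)$ cost agent $a$ exactly $s(a)$ in every state.

In the perfect case, the states are the members of $S$, each $\sim_a$ is equality, and we put $w_e=w$. In the general case, add a new state $w_e$ for each defect. Let $\sim_a$ be the least equivalence relation with $w\sim_aw_e$ for all defects $e=(w,[\![C:X]\!]_s)$ such that $a\in C$. Then, for $v\in S$, we have $v\sim_Dw_e$ iff $v=w$ and $D\subseteq C$.

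In both cases, the transitions are $(w_e,\delta_{e,\varphi},(\Sigma^-,\rho_\varphi))$, and $\pi(p)=\{(\Sigma,\tau)\in S\mid p\in\tau\}$. Such a transition is $r$-acceptable iff $s\le r$.

We use induction on $\chi$, simultaneously for all $v=(\Sigma,\tau)\in S$. Only dilemmas need comment. If $[\![C:X]\!]_s\notin\tau$, then by (E1) the strategy that plays the corresponding defect forces no member of $X$.

Now let $[\![D:Y]\!]_r\in\tau$ and $t\in\Delta^D$. We may assume that $\mathrm{Tr}(v,t,r)$ is nonempty. All its transitions come from a single defect $(v,[\![C:X]\!]_s)$ with $s\le r$. If $D\subseteq C$, then $t$ forces a member of $Y$ by (E2). Otherwise we are in the perfect case, and $t$ determines a single transition. Then $t$ forces a member of $Y$ because the escape is perfect. ⊠

*Proof of Theorem 5.* Soundness of $\mathsf D$ follows from Theorem 1. With perfect information, both sides of (NA) say that every $s$-acceptable transition from the current state ends in a state satisfying $\varphi$. So $\mathsf D^+$ is sound as well.

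The proof of Lemma 2 uses only the axioms and rules of $\mathsf D$, so it applies to both systems. For $\mathsf D^+$, the escape it produces is perfect. Indeed, if $[\![D:Y]\!]_r\in\tau$ and $s\le r$, then Substitution and (NA) give $[\![C:\bigvee Y]\!]_r\in\tau$, and (E2) gives $\bigvee Y\in\rho_\varphi$. Strong completeness follows from Lemma 9 applied to the pairs $(\Phi_0,\tau)$ with $\tau$ maximal consistent.

For finite $\Sigma$ and a $\Sigma$-type $\tau$, call $(\Sigma,\tau)$ *good* if each weak dilemma in $\Sigma\setminus\tau$ has an escape at $\tau$ consisting of $\Sigma^-$-types $\rho_\varphi$ such that all pairs $(\Sigma^-,\rho_\varphi)$ are good. For $\mathsf D^+$, also require the escape to be perfect. This recursion is well founded: if $\Sigma$ contains a dilemma, then $\Sigma^-$ has smaller modal depth. By induction on that depth, Lemma 2 shows that $(\Sigma,\tau\cap\Sigma)$ is good for every maximal consistent set $\tau$.

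Let $\Sigma$ be the set of the $n$ subformulae of $\varphi$. There are at most $(n+1)2^n$ good pairs with first component among $\Sigma,\Sigma^-,(\Sigma^-)^-,\dots$, and they satisfy the assumption of Lemma 9. The resulting game has $2^{O(n)}$ states and actions. Thus each of the following statements implies the next:

- $\varphi$ is unprovable;
- $\varphi\notin\tau$ for some good pair $(\Sigma,\tau)$;
- $\varphi$ fails in a game of the corresponding class with $2^{O(n)}$ states and actions.

By soundness, the last statement implies the first. This proves item 1 and reduces validity to testing goodness.

Goodness can be tested by recursive exhaustive search. The recursion has depth at most $n$, and each level stores at most $n$ types of $n$ bits each. So validity is in PSPACE.

For hardness, translate $\Box\varphi$ as $[\![\mathcal A:\varphi]\!]$. In any game this is the box of a binary relation on states. Conversely, any Kripke model is a game with perfect information and one free action. So the translation reduces validity in basic modal logic, which is PSPACE-complete (Ladner 1977), to both problems. ⊠

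By the completeness theorem of Naumov and Yew, a formula unprovable in their original system fails in some game with perfect information. By Theorem 5, it fails in a finite one. This proves their conjecture.

## Dilemmas in Games without Termination

The games built above terminate under most action profiles. We show that the finite model property and decidability depend on allowing this.

A *tile* is a unit square with colored sides. A *tiling* places a tile at each point of a grid so that touching sides have the same color. Berger (1966) proved that it is undecidable whether a finite set of tiles admits a tiling of $\mathbb Z^2$. He also proved that some finite set admits a tiling but no doubly periodic one. By compactness, a set that tiles $\mathbb N^2$ also tiles $\mathbb Z^2$.

Fix distinct agents $a,b,c,d$ and a nonempty finite set of tiles $\Theta$. The actions of $a$ and $b$ will serve as columns and rows. Agents $c$ and $d$ will link states into a chain along which adjacent columns and rows are compared.

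We use variables $p,m_c,m_d,m'_c,m'_d$ and a variable $q_\theta$ for each $\theta\in\Theta$. Put
$$\bar c=d,\quad\bar d=c,\quad p_c=p,\quad p_d=\neg p,\quad\hat\theta=q_\theta\wedge\bigwedge_{\theta'\ne\theta}\neg q_{\theta'}.$$
For each color $\gamma$ used in $\Theta$, let $\mathit{east}_\gamma$ be the disjunction of $q_\theta$ over the tiles whose east side has color $\gamma$. Define $\mathit{west}_\gamma$, $\mathit{north}_\gamma$, and $\mathit{south}_\gamma$ likewise.

Let $\Psi_\Theta$ be the result of applying $\mathsf K_{a,b}$ to the conjunction of the following formulae, for both $k\in\{c,d\}$:

- (T1) $[\![a,b:\{\hat\theta\mid\theta\in\Theta\}]\!]$;
- (T2) $p_k\to\neg\mathsf K_{a,b,k}\,p_k$;
- (T3) $[a,k:m_k,\neg m_k]\wedge[b,k:m'_k,\neg m'_k]$;
- (T4) $p_k\to[\![b,c,d:\{(m_{\bar k}\to\mathit{east}_\gamma)\wedge(m_k\to\mathit{west}_\gamma)\}_\gamma]\!]$;
- (T5) $p_k\to[\![a,c,d:\{(m'_{\bar k}\to\mathit{north}_\gamma)\wedge(m'_k\to\mathit{south}_\gamma)\}_\gamma]\!]$.

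No limits on sacrifice occur here. Consequently, what a strategy of a coalition $C$ forces depends only on the $\sim_C$-class of the state.

**Lemma 10.** *If $\Theta$ tiles $\mathbb Z^2$, then $\Psi_\Theta$ is satisfiable in a total deterministic game.*

*Proof.* Let $g:\mathbb Z^2\to\Theta$ be a tiling. Put $k_i=c$ for even $i$ and $k_i=d$ for odd $i$. The game has a state $w_i$ for each $i\in\mathbb Z$, with $p$ true in $w_i$ iff $i$ is even. Agents $a$ and $b$ cannot distinguish these states. The sets $\{w_i,w_{i+1}\}$ are classes of $\sim_{k_i}$. Any further agents distinguish all states.

In addition, each set of variables occurring in $\Psi_\Theta$ is a state in which exactly those variables are true. Every agent distinguishes such a state from all others, and every profile leads from it to itself.

The actions are the integers, all free. A profile in which $a$ plays $x$ and $b$ plays $y$ leads from $w_i$ to the state
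$$\{q_{g(x,y)}\}\cup\{m_{k_l}\mid l\in\{i-1,i\},\ x=l\}\cup\{m'_{k_l}\mid l\in\{i-1,i\},\ y=l\}.$$

Formulae (T1) and (T2) hold in each $w_i$ by construction. A transition from either state of $\{w_l,w_{l+1}\}$ makes $m_{k_l}$ true iff $x=l$, and makes $m'_{k_l}$ true iff $y=l$. This gives (T3).

For (T4), note that the $\sim_{\{b,c,d\}}$-class of $w_i$ is $\{w_i\}$. A strategy in which $b$ plays $y$ forces the alternative whose $\gamma$ is the color of the side shared by $g(i-1,y)$ and $g(i,y)$. The argument for (T5) is symmetric. ⊠

**Lemma 11.** *If $\Psi_\Theta$ is satisfiable in a total game, then $\Theta$ tiles $\mathbb Z^2$. If this game has finitely many states or finitely many actions, then $\Theta$ admits a doubly periodic tiling.*

*Proof.* Let $w_0\Vdash\Psi_\Theta$, and let $U$ be the $\sim_{\{a,b\}}$-class of $w_0$. By (T2), there are states $w_0,w_1,\dots\in U$ and agents $k_0,k_1,\dots\in\{c,d\}$ such that
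$$w_i\Vdash p_{k_i},\qquad w_i\sim_{\{a,b,k_i\}}w_{i+1},\qquad k_{i+1}=\bar k_i.$$

By (T3), each strategy of $\{a,k_i\}$ forces $m_{k_i}$ or $\neg m_{k_i}$ in $w_i$, and not all of them force $\neg m_{k_i}$. So some strategy $\alpha_i$ of this coalition forces $m_{k_i}$ in $w_i$, and hence also in $w_{i+1}$. Similarly, some strategy $\beta_i$ of $\{b,k_i\}$ forces $m'_{k_i}$ in both states. Choose $\alpha_i$ and $\beta_i$ to depend only on the state $w_i$.

Put $x_i=\alpha_i(a)$ and $y_j=\beta_j(b)$. By (T1), the strategy $(x_i,y_j)$ of $\{a,b\}$ forces some $\hat\theta$ throughout $U$. This tile is unique because the game is total. Call it $g(i,j)$.

Fix $i$ and $j$. In state $w_{i+1}$, consider the strategy of $\{b,c,d\}$ given by
$$b\mapsto y_j,\qquad k_i\mapsto\alpha_i(k_i),\qquad k_{i+1}\mapsto\alpha_{i+1}(k_{i+1}).$$
By (T4), for some color $\gamma$ it forces
$$(m_{k_i}\to\mathit{east}_\gamma)\wedge(m_{k_{i+1}}\to\mathit{west}_\gamma).$$

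Extend this strategy to a profile in which $a$ plays $x_i$. By totality, the profile has an outcome from $w_{i+1}$. The profile extends both $\alpha_i$ and $(x_i,y_j)$, so the outcome satisfies $m_{k_i}$ and $\widehat{g(i,j)}$. Hence the east side of $g(i,j)$ has color $\gamma$. Letting $a$ play $x_{i+1}$ instead shows that the west side of $g(i+1,j)$ has color $\gamma$.

The symmetric argument, using (T5) and the strategies $\beta_j,\beta_{j+1}$ in state $w_{j+1}$, matches the north side of $g(i,j)$ with the south side of $g(i,j+1)$. Thus $g$ tiles $\mathbb N^2$, and so $\Theta$ tiles $\mathbb Z^2$.

If there are finitely many states or actions, then $x_i=x_{i'}$ and $y_j=y_{j'}$ for some $i<i'$ and $j<j'$. Columns $i$ and $i'$ of $g$ then coincide, as do rows $j$ and $j'$. Repeating the block $[i,i')\times[j,j')$ gives a doubly periodic tiling. ⊠

Together with Berger's two results, Lemmas 10 and 11 prove our last theorem.

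**Theorem 6 (undecidability).** *Let $|\mathcal A|\ge4$. Satisfiability of formulae of $\Phi$ in total games is undecidable, even without limits on sacrifice. Some such formula is satisfiable in a total game, but only in total games with infinitely many states and infinitely many actions. Both claims also hold for total deterministic games.* ⊠

## Conclusion

We have extended the completeness theorem of Naumov and Yew to games with imperfect information and to a language with distributed knowledge. The No Alternatives axiom gives way to Dilemma Introspection and Known Necessity. For games that may terminate, the proofs also give finite countermodels and the complexity bounds of Theorems 4 and 5.

For total games, Theorem 6 rules out the finite model property and decidability with four or more agents. We have not axiomatized that class, and we leave open whether its logic is decidable for two or three agents.
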